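\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\hsd}{\widehat{\operatorname{sd}}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\eps}{\varepsilon}

\title{Quantum Reinforcement Learning in Chronological Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-dependent Markov decision process with $S$ states, $A$ actions, and horizon $H$ has one transition oracle per time step. Doriguello recently computed an $\eps$-optimal policy with $\widetilde O(H^{2.5}S\sqrt A/\eps)$ quantum queries by visiting these oracles from last to first. We ask how much of this speedup survives if the oracles must be visited in chronological order, in $k$ sweeps, with unlimited quantum memory. Classically the restriction costs nothing. For quantum algorithms we find three regimes. With one sweep and many states there is no speedup: the complexity is $\widetilde\Theta(H^4SA/\eps^2)$. Two sweeps recover the $1/\eps$ scaling, and for any constant $k\geq3$ and small $\eps$ the complexity is $\widetilde\Theta(H^{2.5}SA/\eps)$. Further sweeps save only a polynomial in $k$, and for fixed $H$ the dependence on $A$ drops from nearly linear to $\sqrt A$ exactly at $k=H-1$, the number of sweeps that simulates backward induction.
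\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) are the standard model of an agent collecting rewards in a random environment. When the environment changes with time, the best action today depends on the dynamics of tomorrow, so optimal policies are computed backwards from the horizon. For a classical learner this affects only the computation. It can sample each day's dynamics as that day comes and do the backward induction afterwards.

Quantum learners need fewer queries than classical ones \cite{WSK21,Luo25,ADL25,Dor26}, but their subroutines must know what to look for. Mean estimation needs the function to be averaged, and maximum finding needs the objective. At time $h$ both involve the value function at time $h+1$. The algorithm of Doriguello \cite{Dor26}, which combines the two subroutines, therefore \emph{collects its data} in reverse chronological order.

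In this work we ask whether that order is necessary. The question arises whenever the environment, or the process that drives its simulator, can be replayed from the start but not rewound. The answer separates the two subroutines: one replay recovers the speedup in $\eps$, while the quadratic speedup in $A$ needs the entire reverse order.

\subsection{Problem Setup}

Write $[n]=\{0,\dots,n-1\}$. A time-dependent finite-horizon MDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A\geq 2$ actions, known rewards $r_h(s,a)\in[0,1]$, and unknown kernels $p_h(\cdot|s,a)$ for $h\in[H]$. For a deterministic policy $\pi=(\pi_h)_{h\in[H]}$, let $V^\pi_h(s)$ be the expected sum of rewards from state $s$ at time $h$, and let $V_h^*=\max_\pi V_h^\pi$. The task is to output, with probability at least $2/3$, an \emph{$\eps$-optimal} policy, meaning that $V_0^\pi(s)\geq V_0^*(s)-\eps$ for every $s$.

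\paragraph{Oracles.} As in \cite{Dor26}, the kernel $p_h$ is given by a unitary
\[
\cQ_{p_h}:|s\rangle|a\rangle|\bar0\rangle\mapsto\sum_{s'}\sqrt{p_h(s'|s,a)}\,|s\rangle|a\rangle|s'\rangle|\mathrm{garbage}(s,a,s')\rangle ,
\]
and an algorithm must work for all unitaries of this form. A \emph{query at time $h$} applies $\cQ_{p_h}$ or $\cQ_{p_h}^\dagger$, possibly controlled by a qubit. The index $h$ is classical and may depend on earlier measurement outcomes. Queries are counted in the worst case.

\paragraph{Sweeps.} An algorithm uses \emph{$k$ sweeps} if, in every run, the sequence of queried times is a concatenation of at most $k$ non-decreasing sequences. Nothing else is restricted. In particular, it may carry an arbitrary quantum state across time steps and across sweeps.

\subsection{Previous Works}

Classically, $\widetilde O(H^4SA/\eps^2)$ non-adaptive samples suffice \cite{Li24}, and these can be drawn in one sweep. Quantum algorithms under a generative model were introduced by Wang et al.\ \cite{WSK21} for time-independent discounted MDPs, and extended to finite horizons in \cite{Luo25,ADL25}. For time-dependent MDPs, Luo et al.\ \cite{Luo25} proved the bounds $\widetilde O(\min\{H^{2.5}SA,H^3S\sqrt A\}/\eps)$ and $\widetilde\Omega(H^{1.5}S\sqrt A/\eps)$. Doriguello \cite{Dor26} improved the upper bound to $\widetilde O(H^{2.5}S\sqrt A/\eps)$ for $\eps\leq\sqrt H$. That algorithm queries the times $H-2,H-3,\dots,0$, which amounts to $H-1$ sweeps. We know of no earlier quantum speedup for this problem with fewer sweeps, and of no lower bound that takes the order into account. Time-varying quantum oracles have been studied for bandits \cite{NS26}, where the best current action does not depend on later oracles.

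The closest phenomena come from streaming and communication. Magniez, Mathieu, and Nayak \cite{MMN14} showed that a reverse pass over a stream can save exponentially in memory. Pointer chasing is the standard obstacle to saving rounds, both classically \cite{NW93} and quantumly \cite{KNTZ01}, and its one-round case is the random access code bound \cite{Nay99}. These results limit memory or message length. In our model both are unlimited and only queries are charged.

\subsection{Our Results}

\begin{result}[Theorem~\ref{thm:one}]\label{res:one}
One sweep requires $\Omega\big(\min\big\{\frac{H^4SA}{\eps^2},\frac{H^{2.5}S^{1.5}A}{\eps}\big\}\big)$ queries.
\end{result}

Thus for $S\geq H^3/\eps^2$ classical sampling is optimal up to logarithms, even against algorithms that postpone every measurement to the end. Some condition on $S$ is needed for this conclusion, since learning every transition distribution in $\ell_1$ \cite{vA21} takes one sweep and $\widetilde O(H^3S^2A/\eps)$ queries.

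\begin{result}[Theorems~\ref{thm:few} and~\ref{thm:more}]\label{res:upper}
With $k$ sweeps, $\widetilde O\big(kSA\big(\frac{H^{2.5}}{\eps}+H^2(\frac H\eps)^{2/k}\big)\big)$ queries suffice. For $3\leq k\leq A^{1/6}$ and small $\eps$, so do $\widetilde O\big(\frac{H^{2.5}SA}{k\eps}\big)$ queries.
\end{result}

The first bound is $\widetilde O(H^3SA/\eps)$ for two sweeps. It is $\widetilde O(H^{2.5}SA/\eps)$ for three sweeps if $\eps\leq H^{-1/2}$, for four sweeps if $\eps\leq1$, and for logarithmically many if $\eps\leq\sqrt H$.

\begin{result}[Theorem~\ref{thm:many}]\label{res:many}
Any algorithm with $k\leq H-2$ sweeps requires $\Omega\big(\frac{H^{1.5}(H-k-1)SA}{k^5\eps\log^2A}\big)$ queries.
\end{result}

This matches Result~\ref{res:upper} for every constant $k\geq3$ and small $\eps$. It also shows that, for fixed $H$, allowing one sweep fewer than \cite{Dor26} makes the dependence on $A$ nearly linear. Table~\ref{tab} collects the bounds, and Section~\ref{sec:disc} transfers them to time-dependent discounted MDPs. We do not determine the exact power of $H$ for two sweeps or the exact power of $k$, and we claim tightness of Result~\ref{res:one} only for $S\geq H^3/\eps^2$.

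\begin{table}[t]
\centering
\caption{Quantum query complexity with $k$ sweeps, up to logarithmic factors, for small enough $\eps$ and large enough $S$. Entries without a citation are new.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
Sweeps & Upper bound & Lower bound\\ \hline\hline
$k=1$ & $H^4SA/\eps^2$ \cite{Li24} & $H^4SA/\eps^2$\\ \hline
$k=2$ & $H^3SA/\eps$ & $H^{2.5}SA/\eps$\\ \hline
$3\leq k=O(1)$ & $H^{2.5}SA/\eps$ & $H^{2.5}SA/\eps$\\ \hline
$3\leq k\leq\min\{A^{1/6},H/2\}$ & $H^{2.5}SA/(k\eps)$ & $H^{2.5}SA/(k^5\eps)$\\ \hline
$k=H-2\geq 3$ & $H^{2.5}SA/\eps$ & $SA/(H^{3.5}\eps)$\\ \hline
$k\geq H-1$ & $H^{2.5}S\sqrt A/\eps$ \cite{Dor26} & $H^{1.5}S\sqrt A/\eps$ \cite{Luo25}\\ \hline
\end{tabular}
\end{table}

\subsection{Review of Techniques}

Our first algorithm uses variance reduction \cite{SWW18}: the unknown value function is written as a reference from the previous sweep plus a small correction. The quantum version in \cite{WSK21} applies quantum mean estimation to both parts, which would force the reverse order here. We apply it only to the reference and store classical samples for the correction. Optimistic bonuses in the style of \cite{AOM17} let us bound the total variance of the correction. Our second algorithm estimates all actions coarsely and then spends its sweeps searching for the few that deserve a precise estimate. A random sample keeps their number small, as in Clarkson's method for linear programming \cite{Cla95}.

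For the lower bounds we purify the input \cite{Amb02} and count the input registers that have left the uniform superposition, in the spirit of \cite{Zha19}. This gives a pointer-chasing lemma that handles weak queries and many simultaneous instances at once. The main difficulty is to make an MDP chase pointers. Bellman operators are non-expansive, so a pointer stored in a value function can never be amplified. We store it as a Reed--Solomon codeword, which loses only an $O(1/k)$ fraction of its strength per step. For one sweep we also hide many bits in each transition distribution through Hadamard perturbations, as in lower bounds for estimating many means \cite{vA21,CHJ22}, and let the next oracle select the bit that matters. Rare exits to absorbing states, familiar from classical hard instances \cite{AMK13}, give the dependence on $H$.

\section{Preliminaries}

Inequalities between functions are pointwise. The norm $\|\cdot\|$ is the maximum norm for functions, the Euclidean norm for quantum states, and the operator norm for matrices. The notation $\widetilde O$ hides powers of $\log(kHSA/\eps)$.

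\subsection{Quantum Computation and Sampling}

For a distribution $p$ on $\mathcal S$ and a known function $u:\mathcal S\to\mathbb R$, let $\mu(u)$ and $\sd(u)$ be the mean and standard deviation of $u$ under $p$. Below, $p$ is always $p_h(\cdot|s,a)$ for a triple $(h,s,a)$ that is clear from the context. One query followed by a measurement gives one sample from $p$.

\begin{fact}[{\cite[Theorem~1.1]{KO23}}, with median amplification]\label{fact:ko}
For $\theta,\delta\in(0,1]$, $O(\theta^{-1}\log(2/\delta))$ queries give a number $\widetilde\mu$ such that $|\widetilde\mu-\mu(u)|\leq\theta\sd(u)$ with probability at least $1-\delta$.
\end{fact}

\begin{fact}[{\cite[Theorems~3 and~10]{MP09}}]\label{fact:mp}
For $\rho,\delta\in(0,1]$, let $\widehat\mu$ and $\hsd$ be the sample mean and sample standard deviation over $O(\rho^{-2}\log(2/\delta))$ independent samples. For each $u$ independent of the samples, with probability at least $1-\delta$,
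\[
|\widehat\mu(u)-\mu(u)|\leq\rho\sd(u)+\rho^2\|u\|\qquad\text{and}\qquad|\hsd(u)-\sd(u)|\leq\rho\|u\|.
\]
\end{fact}

\begin{fact}[Amplitude amplification \cite{BHMT02}]\label{fact:aa}
Suppose a unitary prepares a state whose accepting component has norm $\sin\vartheta$. For odd $n$, using the unitary or its inverse $n$ times one can multiply this component by $\sin(n\vartheta)/\sin\vartheta$. This factor is at least $2n/\pi$ if $n\sin\vartheta\leq1$.
\end{fact}

\subsection{Background on Markov Decision Processes}

Let $(\cP_h^au)(s)=\sum_{s'}p_h(s'|s,a)u(s')$ and $\cL_h^au=r_h(\cdot,a)+\cP_h^au$. A superscript $\pi$ means that $a=\pi_h(s)$. We write $\E^\pi_{h,s}\sum_t$ for the expected sum over $t=h,\dots,H-1$ along the trajectory of $\pi$ from state $s$ at time $h$. For any $u_0,\dots,u_H$ with $u_H=0$, telescoping gives
\begin{equation}\label{eq:tele}
u_h(s)-V_h^\pi(s)=\E^\pi_{h,s}\sum_t\big(u_t-\cL_t^\pi u_{t+1}\big).
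\end{equation}
For $u=V^*$, we call the non-negative summand the \emph{loss} of the chosen action.

Call $U=(U_0,\dots,U_H)$ \emph{optimistic} if $U_H=0$ and $\cL_h^aU_{h+1}\leq U_h\leq H$ for all $h$ and $a$. By \eqref{eq:tele}, this implies $U\geq V^*$. The next lemma is the total-variance argument of \cite{AMK13,SWW18,Dor26}, stated for functions that need not be value functions.

\begin{lemma}[Total variance]\label{lem:var}
Let $u_0,\dots,u_H$ take values in $[0,M]$, with $u_H=0$. Suppose that $u_t-\cP_t^\pi u_{t+1}\leq g_t$ and $g_t\geq0$ for all $t$. Then
\[
\E^\pi_{h,s}\sum_t\sd(u_{t+1})\leq\Big(2HM\,\E^\pi_{h,s}\sum_tg_t\Big)^{1/2}.
\]
In particular, $\E^\pi_{h,s}\sum_t\sd(U_{t+1})\leq\sqrt2H^{3/2}$ for every optimistic $U$ and every policy $\pi$.
\end{lemma}
\begin{proof}
We have
\[
\sd(u_{t+1})^2=\cP_t^\pi u_{t+1}^2-u_t^2+(u_t-\cP_t^\pi u_{t+1})(u_t+\cP_t^\pi u_{t+1})\leq\cP_t^\pi u_{t+1}^2-u_t^2+2Mg_t .
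\]
In expectation the first two terms telescope to $-u_h(s)^2\leq0$. Now apply Cauchy--Schwarz. For the last claim take $M=H$ and $g_t=U_t-\cP_t^\pi U_{t+1}\geq0$, whose expected sum is $U_h(s)\leq H$.
\end{proof}

\section{Optimal Policies in Few Sweeps}

\begin{theorem}\label{thm:few}
Let $k\geq1$, $\eps\in(0,H]$, and $\delta\in(0,1)$. Algorithm~\ref{alg} uses $k$ sweeps. With probability at least $1-\delta$, it returns an optimistic $V$ and a policy $\pi$ such that
\[
V_h-\eps\leq V_h^\pi\leq V_h^*\leq V_h\qquad\forall h\in[H].
\]
Its query complexity is
\[
O\bigg(kSA\bigg(\frac{H^{2.5}}{\eps}+H^2\Big(\frac H\eps\Big)^{2/k}\bigg)\log\frac{kHSA}{\delta}\bigg).
\]
\end{theorem}

\begin{algorithm}[t]
\caption{Value iteration with chronological queries}\label{alg}
\begin{algorithmic}[1]
\State $\theta\gets\eps/(20H^{3/2})$, \ $\rho\gets(\eps/H)^{1/k}/(10\sqrt H)$, \ and $U_h\gets H-h$ for $h=0,\dots,H$
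\For{each of $k$ sweeps}
  \For{$h=0,\dots,H-1$ and all $(s,a)$}\Comment{queries}
    \State Estimate $\mu(U_{h+1})$ by $\widetilde\mu_h(s,a)$, using Fact~\ref{fact:ko} with parameter $\theta$
    \State Store fresh samples for Fact~\ref{fact:mp} with parameter $\rho$
  \EndFor
  \State $V_H\gets0$
  \For{$h=H-1,\dots,0$}\Comment{no queries}
    \State $D_{h+1}\gets U_{h+1}-V_{h+1}$
    \State $b_h(s,a)\gets\theta\big(\hsd(U_{h+1})+\rho H\big)+\rho\,\hsd(D_{h+1})+2\rho^2\|D_{h+1}\|$ for all $(s,a)$
    \State $Q_h(s,a)\gets r_h(s,a)+\widetilde\mu_h(s,a)-\widehat\mu(D_{h+1})+b_h(s,a)$ for all $(s,a)$
    \State $\pi_h(s)\gets\arg\max_aQ_h(s,a)$ and $V_h(s)\gets\min\{U_h(s),Q_h(s,\pi_h(s))\}$ for all $s$
  \EndFor
  \State $U\gets V$
\EndFor
\State \Return $V$ and $\pi$
\end{algorithmic}
\end{algorithm}

\begin{proof}
Use Facts~\ref{fact:ko} and~\ref{fact:mp} with failure probability $\delta/(3kHSA)$, which gives the stated query complexity. Given $U$, the function $D_{h+1}$ depends only on data collected at times later than $h$, so it is independent of the samples at time $h$. We may therefore assume that Fact~\ref{fact:ko} always succeeds and that Fact~\ref{fact:mp} always holds for both $U_{h+1}$ and $D_{h+1}$.

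The initial $U$ is optimistic. Consider a sweep that starts with an optimistic $U$. The error of $\widetilde\mu_h(s,a)-\widehat\mu(D_{h+1})$ as an estimate of $\mu(V_{h+1})$ is at most
\[
\theta\sd(U_{h+1})+\rho\sd(D_{h+1})+\rho^2\|D_{h+1}\|\leq b_h(s,a).
\]
Hence
\begin{gather}
0\leq Q_h(s,a)-(\cL_h^aV_{h+1})(s)\leq2b_h(s,a),\label{eq:Q}\\
b_h(s,a)\leq\theta\sd(U_{h+1})+2\theta\rho H+\rho\sd(D_{h+1})+3\rho^2\|D_{h+1}\|.\label{eq:b}
\end{gather}
Since $V\leq U$, we also have $U_h\geq\cL_h^aU_{h+1}\geq\cL_h^aV_{h+1}$. Together with \eqref{eq:Q}, this shows that $V$ is optimistic. Thus $V^\pi\leq V^*\leq V\leq U$. Put
\[
x=\max_h\|V_h-V_h^\pi\|\qquad\text{and}\qquad y=\max_h\|U_h-V_h^*\|.
\]
The functions $D_t=U_t-V_t$ take values in $[0,y]$. Because $U$ and $V$ are both optimistic,
\[
D_t-\cP_t^\pi D_{t+1}=(U_t-\cL_t^\pi U_{t+1})-(V_t-\cL_t^\pi V_{t+1})\leq U_t-\cL_t^\pi U_{t+1}=:g_t,
\]
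and $g_t\geq0$. By \eqref{eq:tele}, $\E^\pi_{h,s}\sum_tg_t=U_h(s)-V_h^\pi(s)\leq x+y$. Lemma~\ref{lem:var} now gives
\[
\E^\pi_{h,s}\sum_t\sd(D_{t+1})\leq\sqrt{2Hy(x+y)}\leq\tfrac12\sqrt H\,(x+3y).
\]
By \eqref{eq:Q}, $V_t-\cL_t^\pi V_{t+1}\leq2b_t$ along $\pi$. Insert this and \eqref{eq:b} into \eqref{eq:tele}, and write $\nu=\rho\sqrt H\leq1/10$:
\[
x\leq(2\sqrt2+4\nu)\theta H^{3/2}+\nu(x+3y)+6\nu^2y .
\]
Rearranging,
\[
x\leq5\theta H^{3/2}+5\nu y=\frac\eps4+\frac12\Big(\frac\eps H\Big)^{1/k}y .
\]
In the first sweep $y\leq H$, and in each later sweep $y$ is at most the previous $x$. After $k$ sweeps, $x\leq\eps/2+2^{-k}\eps\leq\eps$.
\end{proof}

When there are many actions, additional sweeps can be traded for queries.

\begin{theorem}\label{thm:more}
Let $3\leq k\leq A^{1/6}$ and $0<\eps\leq k^{-4}H^{-1/2}$. An $\eps$-optimal policy can be computed with $k$ sweeps and $\widetilde O\big(\frac{H^{2.5}SA}{k\eps}\big)$ queries.
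\end{theorem}
\begin{proof}
For $k\leq5$ use Theorem~\ref{thm:few} with three sweeps. Otherwise let $K=\lfloor(k-4)/2\rfloor$ and $\theta=\eps/H^{3/2}$. We compute a $28\eps$-optimal policy, which suffices after rescaling $\eps$. Every estimate that is measured is given a small enough inverse-polynomial failure probability, and we assume that none fails.

\emph{Initialisation (four sweeps).} Run Algorithm~\ref{alg} with three sweeps and accuracy $K\eps$ to get an optimistic $U\leq V^*+K\eps$. It stays fixed from now on, and for each triple $(h,s,a)$ we abbreviate $\mu=\mu(U_{h+1})$. In a fourth sweep, compute $w=\theta(\hsd(U_{h+1})+\sqrt H)$ for every triple, using Fact~\ref{fact:mp} with $\rho=H^{-1/2}$. Then $\theta\sd(U_{h+1})\leq w\leq\theta(\sd(U_{h+1})+2\sqrt H)$. For an optimal policy $\pi^*$, Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:w}
\E^{\pi^*}_{h,s}\sum_tw\leq4\eps .
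\end{equation}
In the same sweep, use Fact~\ref{fact:ko} with parameter $K\theta$ to get a lower estimate $\underline\mu\in[\mu-2Kw,\mu]$ for every triple. To \emph{refine} a triple means to run Fact~\ref{fact:ko} with parameter $\theta$ and set $\underline\mu\gets\max\{\underline\mu,\widetilde\mu-w\}$. From then on $\underline\mu\in[\mu-2w,\mu]$.

There follow $K$ rounds of two sweeps each.

\emph{First sweep of a round.} At each $(h,s)$, refine $\lceil A/K^2\rceil$ actions drawn independently and uniformly. For every triple, store fresh samples for Fact~\ref{fact:mp} with $\rho=1/(20KH)$. After the sweep, compute backwards from $V_H=0$
\[
c=r_h(s,a)-\widehat\mu(U_{h+1}-V_{h+1}),\qquad V_h(s)=\max_a\,(c+\underline\mu),
\]
and let $\pi_h(s)$ attain the maximum. The output is the policy $\pi$ of the last round.

Let $\overline V$ be the optimal value function for the true kernels and the rewards $r-(\mu-\underline\mu)$. It never decreases from round to round, and $V^*-8K\eps\leq\overline V\leq V^*$ by \eqref{eq:w}. We claim that $\|V_h-\overline V_h\|\leq(H-h)\eps/H$. If this holds at $h+1$, then $\|U_{h+1}-V_{h+1}\|\leq10K\eps$. As $V_{h+1}$ is independent of the fresh samples at time $h$, Fact~\ref{fact:mp} gives
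\begin{equation}\label{eq:c}
|c+\mu-(\cL_h^aV_{h+1})(s)|\leq\eps/H,
\end{equation}
which proves the claim at $h$. Since $\underline\mu\leq\mu$, equations \eqref{eq:tele} and \eqref{eq:c} also give $V^\pi\geq V-\eps\geq\overline V-2\eps$.

\emph{Second sweep of a round.} Call an action at $(h,s)$ \emph{plausible} if $c+\mu-2w>V_h(s)$, and \emph{urgent} if $c+\mu-4w>V_h(s)$. An action that was refined before $V$ was computed is not plausible. The ranking of the actions by $c+\mu-2w$ is independent of this round's random draws at $(h,s)$. These draws miss the top $n$ actions with probability at most $e^{-n/K^2}$. We may thus assume that at most $n=\widetilde O(K^2)$ actions are plausible at each $(h,s)$.

Consider the test that runs Fact~\ref{fact:ko} with parameter $\theta$ and failure probability $1/A$, and accepts if $c+\widetilde\mu-3w>V_h(s)$. Run it coherently on the uniform superposition of actions. It accepts with probability at most $(n+1)/A$, of which each urgent action contributes at least $1/(2A)$. By Fact~\ref{fact:aa}, after $O(1+\sqrt{A/n})$ uses of the test, a measurement returns any given urgent action with probability $\Omega(1/n)$. Repeat this $\widetilde O(n)$ times and refine every action returned. We may assume that this refines all urgent actions. The cost is $\widetilde O(K\sqrt A/\theta)$ queries per pair $(h,s)$, all at time $h$.

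\emph{Correctness.} Every action satisfies $V_h(s)\geq c+\mu-2Kw$. Hence, by \eqref{eq:c},
\[
(\cL_h^aV_{h+1})(s)-V_h(s)\leq\eps/H+4w+2Kw\cdot\mathbf 1[a\text{ is urgent}].
\]
Summing along $\pi^*$ with \eqref{eq:tele} and \eqref{eq:w},
\[
V_0^*(s)-V_0(s)\leq17\eps+2K\,\E^{\pi^*}_{0,s}\sum_tw\cdot\mathbf 1[\text{urgent}].
\]
Each triple is urgent in at most one of the $K$ rounds. So by \eqref{eq:w}, for each $s$ there is a round in which the right-hand side is at most $25\eps$. In that round and all later ones, $\overline V_0(s)\geq V_0^*(s)-26\eps$. The last policy is therefore $28\eps$-optimal.

\emph{Cost.} The initialisation costs $\widetilde O(H^{2.5}SA/(K\eps))$, because $K\eps\leq H^{-1/2}$. The rounds cost
\[
\widetilde O\bigg(KHS\bigg(\frac{A/K^2+K\sqrt A}{\theta}+AK^2H^2\bigg)\bigg),
\]
which obeys the same bound because $K\leq A^{1/6}$ and $\eps\leq K^{-4}H^{-1/2}$.
\end{proof}

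\section{Lower Bounds for Chronological Algorithms}

\subsection{Pointer Chasing Against Time}

Our hard instances are described by independent \emph{cells}, each uniformly distributed over a finite alphabet. Every cell is \emph{stored at} one time $h$, meaning that it affects only $\cQ_{p_h}$.

Fix an algorithm with $k$ sweeps and $T$ queries. We first give it a fixed schedule. For each sweep, and each $h$ in increasing order, provide $2T$ slots that alternate between $\cQ_{p_h}$ and $\cQ_{p_h}^\dagger$, each controlled by a flag qubit. The algorithm raises the flag only in the slots it uses. Deferring all measurements gives a unitary circuit. Let $T_h$ be the sum, over the slots at time $h$, of the probability that the flag is raised. Then $\sum_hT_h\leq T$.

Next, give each cell $c$ a register that starts in the uniform superposition $|u\rangle$, and let these registers control the oracles. Measuring them at the end reproduces a run on a random instance. Define
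\[
N_c=I-|u\rangle\langle u|_c\qquad\text{and}\qquad N^{(h)}=\sum_{c\text{ stored at }h}N_c .
\]

A \emph{chain of width $W$} consists of sets of cells $\cC_1,\dots,\cC_{k+1}$, called levels, stored at times $h_1>h_2>\dots>h_{k+1}$. Here $|\cC_1|=1$ and $|\cC_\ell|=W$ for $\ell\geq2$. For $\ell\leq k$, the alphabet of each cell of $\cC_\ell$ is identified with $\cC_{\ell+1}$, so the cell holds a pointer to the next level. The cells of $\cC_{k+1}$ hold signs. The \emph{answer} of the chain is the sign reached by following the pointers from $\cC_1$.

\begin{lemma}\label{lem:chase}
Consider $M$ chains of width $W$ that are disjoint, except that they may share first levels. Suppose that all cells stored at the same time have the same level, and that $\|[N^{(h)},\cQ_{p_h}]\|\leq\zeta$ whenever this level is at least $2$. If a $k$-sweep algorithm guesses every answer, and the expected fraction of correct guesses is at least $3/5$, then
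\[
T\geq\frac{MW}{250\,k\,\zeta}.
\]
\end{lemma}
\begin{proof}
Let $h$ be a time of level at least $2$. Initially $N^{(h)}$ has expectation $0$, and only slots at time $h$ can change it. Each does so by at most $\zeta$ times the probability that its flag is raised. Hence, at every moment,
\begin{equation}\label{eq:N}
\langle N^{(h)}\rangle\leq\zeta T_h .
\end{equation}

Fix a chain. For $c\in\cC_\ell$, let $E_c$ project onto the values of $\cC_1,\dots,\cC_{\ell-1}$ for which the pointers lead to $c$. Define the projector $\Pi_\ell=\sum_{c\in\cC_\ell}E_cN_c$. For $\ell\leq k$, let $\Psi_\ell$ be the state in sweep $\ell$ just before the slots at time $h_\ell$, and let $\Psi_{k+1}$ be the final state. Put $\alpha_\ell=\|\Pi_\ell\Psi_\ell\|$. Time $h_1$ has not been queried in $\Psi_1$, so $\alpha_1=0$.

Between $\Psi_\ell$ and $\Psi_{\ell+1}$ there is no slot at time $h_{\ell+1}$. All other operations are block-diagonal in the values of the cells and act trivially on $\cC_{\ell+1}$, so they commute with $\Pi_{\ell+1}$. Therefore
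\[
\alpha_{\ell+1}=\|\Pi_{\ell+1}\Psi_\ell\|\leq\alpha_\ell+\|\Pi_{\ell+1}(I-\Pi_\ell)\Psi_\ell\| .
\]
For $c'\in\cC_{\ell+1}$ we have $E_{c'}=\sum_{c\in\cC_\ell}E_c|c'\rangle\langle c'|_c$, while $I-\Pi_\ell=\sum_{c\in\cC_\ell}E_c|u\rangle\langle u|_c$. It follows that $\|E_{c'}(I-\Pi_\ell)\|\leq W^{-1/2}$. Since $N_{c'}$ commutes with $\Pi_\ell$,
\[
\|\Pi_{\ell+1}(I-\Pi_\ell)\Psi_\ell\|^2=\sum_{c'\in\cC_{\ell+1}}\|E_{c'}(I-\Pi_\ell)N_{c'}\Psi_\ell\|^2\leq\frac1W\sum_{c'\in\cC_{\ell+1}}\|N_{c'}\Psi_\ell\|^2 .
\]
By Cauchy--Schwarz,
\[
\alpha_{k+1}^2\leq\frac kW\sum_{\ell=1}^k\sum_{c'\in\cC_{\ell+1}}\|N_{c'}\Psi_\ell\|^2 .
\]
The term $\|N_{c'}\Psi_\ell\|^2$ equals $\langle N_{c'}\rangle$ right after the slots at time $h_{\ell+1}$ in sweep $\ell$. This moment is the same for all cells stored at that time. So by \eqref{eq:N}, the average of $\alpha_{k+1}^2$ over the chains is at most $k\zeta T/(MW)$.

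In $(I-\Pi_{k+1})\Psi_{k+1}$ the cell holding the answer is in the state $|u\rangle$, so the guess is correct on exactly half of the squared norm. The guess is thus correct with probability at most $(2^{-1/2}+\alpha_{k+1})^2$. Averaging over the chains with Minkowski's inequality gives $\sqrt{3/5}\leq2^{-1/2}+\sqrt{k\zeta T/(MW)}$, and the lemma follows.
\end{proof}

\paragraph{Common features of the instances.} Let $L=k+1$ and $J=\lfloor A/2\rfloor$. Actions are pairs $(j,\beta)\in[J]\times\{\pm1\}$, and a leftover action copies one of these. There are absorbing states $\win$ and $\lose$. The only reward is $1$ per step at $\win$ during the last $R$ steps, with $R$ specified below. A state whose transition is not specified stays where it is.

Let $q$ be the power of two with $2L\lceil\log_2A\rceil\leq q<4L\lceil\log_2A\rceil$. Choose distinct polynomials $C_j$, $j\in[J]$, of degree less than $\lceil\log_2A\rceil$ over $\mathbb F_q$. Then
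\begin{equation}\label{eq:code}
\agr(j,j'):=\Pr_{y\in\mathbb F_q}[C_j(y)=C_{j'}(y)]\leq\frac1{2L}\qquad\text{for }j\neq j'.
\end{equation}
In both constructions, an $\eps$-optimal policy will reveal at least $9/10$ of the answers. An algorithm that succeeds with probability $2/3$ then meets the hypothesis of Lemma~\ref{lem:chase}. Below, $C_*$ is a sufficiently large absolute constant.

\subsection{Any Number of Sweeps}

\begin{theorem}\label{thm:many}
Let $1\leq k\leq H-2$, $S\geq C_*k^2\log^2A$, and $0<\eps\leq\frac{H-k-1}{640(k+1)}$. Every $k$-sweep algorithm for $\eps$-optimal policies has query complexity
\[
\Omega\bigg(\frac{H^{1.5}(H-k-1)SA}{k^5\,\eps\log^2A}\bigg).
\]
This holds even for oracles without garbage.
\end{theorem}
\begin{proof}
Let $m=\max\{1,\lfloor H/(2L)\rfloor\}$ and $R=H-mL$. Then $mL\geq H/4$ and $R\geq(H-L)/2$. Set
\[
\kappa=\frac1{2mL},\qquad\lambda=\frac{320L\eps}{R}\leq1,\qquad\lambda_\ell=\lambda\Big((1-\kappa)\big(1-\tfrac1{2L}\big)\Big)^{\ell-1}.
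\]
Bernoulli's inequality gives $\lambda_L\geq\lambda/4$.

\emph{The instance.} There are $G=\lfloor(S-2)/q^2\rfloor$ disjoint groups of states, each a copy of $\mathbb F_q^2$. The state $(0,0)$ of a group is its \emph{hub}. The first $mL$ time steps form $m$ blocks of length $L$. Each group has one chain of width $J$ per block, and level $\ell$ of block $t\in[m]$ is stored at time $tL+L-\ell$.

Fix a group and a block. Write $f_1\in[J]$ for the first cell and $f_\ell(j)$, $j\in[J]$, for the cells of level $\ell\geq2$. The pointers are $j_1=f_1$ and $j_\ell=f_\ell(j_{\ell-1})$ for $1<\ell<L$, and the answer is $f_L(j_{L-1})$. For state $(y,z)$ and action $(j,\beta)$ at the time of level $\ell$, define
\[
\xi=\begin{cases}
\mathbf 1[C_{f_1}(y)=z]&\text{if }\ell=1,\\
\mathbf 1[C_{f_\ell(j)}(y)=z]&\text{if }1<\ell<L,\\
\mathbf 1[f_L(j)=\beta]&\text{if }\ell=L.
\end{cases}
\]
The next state is $\win$ with probability $\kappa(1+\lambda_\ell\xi)/2$ and $\lose$ with probability $\kappa(1-\lambda_\ell\xi)/2$. Otherwise it is in the same group: it is the hub if $\ell=1$, and $(y',C_j(y'))$ for a uniform $y'\in\mathbb F_q$ if $\ell\geq2$.

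\emph{The value function follows the pointers.} We claim that at the time of level $\ell<L$,
\begin{equation}\label{eq:ptr}
V^*(y,z)=v_\ell+\frac{\kappa R}2\lambda_\ell\,\mathbf 1[C_{j_\ell}(y)=z],
\end{equation}
where $v_\ell$ does not depend on $(y,z)$. This is immediate for $\ell=1$. If it holds for $\ell-1$, then at level $\ell$ the value of action $(j,\beta)$ is a constant plus
\[
\frac{\kappa R}2\Big(\lambda_\ell\,\xi+(1-\kappa)\lambda_{\ell-1}\agr(j,j_{\ell-1})\Big).
\]
By \eqref{eq:code}, choosing $j\neq j_{\ell-1}$ lowers the second term in the bracket by at least $\lambda_\ell$, and the first term can gain at most $\lambda_\ell$. So $j=j_{\ell-1}$ is optimal, which proves \eqref{eq:ptr}. At level $L$, the action $(j_{L-1},f_L(j_{L-1}))$ maximises both terms. Every other action has loss at least $\kappa R\lambda_L/2\geq\kappa R\lambda/8$.

Guess the answer of each chain to be the sign $\beta$ that the policy plays at the hub at the start of the block. Starting from a hub, every policy is back at that hub at time $tL$ with probability $(1-\kappa)^{tL}\geq1/2$. If a fraction $\varphi$ of the group's $m$ guesses is wrong, then \eqref{eq:tele} shows that the policy is suboptimal at that hub by at least $\varphi m\kappa R\lambda/16=10\varphi\eps$. Thus $\varphi\leq1/10$ in every group for an $\eps$-optimal policy.

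\emph{The oracle.} Fix a triple $(h,s,a)$. Let $\psi_0$ and $\psi_1$ be the vectors of square roots of its transition probabilities for $\xi=0$ and $\xi=1$. They do not depend on the cells, and $\|\psi_1-\psi_0\|\leq\lambda\sqrt\kappa$ because $|\sqrt{1\pm\lambda_\ell}-1|\leq\lambda$. Let $Y_0$ be a unitary preparing $\psi_0$, and let $Y_1$ be $Y_0$ followed by the planar rotation taking $\psi_0$ to $\psi_1$. Then $\|Y_1-Y_0\|\leq\lambda\sqrt\kappa$. Take $\cQ_{p_h}$ to be block-diagonal in $(s,a)$, with blocks
\[
Y_0\otimes I+(Y_1-Y_0)\otimes\Xi ,
\]
where $\Xi$ projects onto $\xi=1$ and acts on a single cell $c$. The commutator of this block with $N^{(h)}$ is $(Y_1-Y_0)\otimes[N_c,\Xi]$ up to sign. The commutator of two projectors has norm at most $1$, so we can take $\zeta=\lambda\sqrt\kappa$. Lemma~\ref{lem:chase} with $M=Gm$ and $W=J$ gives
\[
T\geq\frac{GmJ}{250\,k\lambda\sqrt\kappa}
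=\Omega\bigg(\frac{S}{k^2\log^2A}\cdot\frac Hk\cdot\frac Ak\cdot\frac{R}{k\eps}\cdot\sqrt H\bigg).\qedhere
\]
\end{proof}

\subsection{A Single Sweep}

\begin{theorem}\label{thm:one}
Let $H\geq4$, $S\geq C_*\log^2A$, and $0<\eps\leq H/320$. Every one-sweep algorithm for $\eps$-optimal policies has query complexity
\[
\Omega\bigg(\min\bigg\{\frac{H^4SA}{\eps^2},\frac{H^{2.5}S^{1.5}A}{\eps}\bigg\}\bigg).
\]
\end{theorem}
\begin{proof}
Here $L=2$. Let $m=\lfloor H/4\rfloor$, $R=H-2m\geq H/2$, and $\eta=120\eps/H\leq3/8$. Let $d$ be the largest power of two that is at most $\min\{\eta^{-2},S/8\}$. Put $B=\min\{m,\lfloor S/(8d)\rfloor\}$ and $\kappa=B/(2m)\leq1/2$. Then
\begin{equation}\label{eq:Bd}
Bd\leq S/8\qquad\text{and}\qquad Bd=\Omega\big(\min\{S,H^3/\eps^2\}\big).
\end{equation}
The indices $i$ and $v$ range over $\{0,1\}^{\log_2d}$.

\emph{The instance.} There are $G=\lfloor S/4\rfloor$ \emph{probe} states, $q^2$ \emph{code} states $(y,z)\in\mathbb F_q^2$, and $2Bd$ \emph{bins} $(b,v,\sigma)$ with $b\in[B]$ and $\sigma=\pm1$. For each $t\in[m]$, time $2t+1$ stores one cell $(j^*,b^*,i^*)$. For each probe, time $2t$ stores its own signs $x_{j,b,i}$. This gives $M=Gm$ chains of width $W=JBd$, with answers $x_{j^*,b^*,i^*}$.

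At time $2t$, action $(j,\beta)$ at a probe leads to each code state $(y,C_j(y))$ with amplitude $\sqrt{(1-\kappa)/q}$, and to the bin $(b,v,\sigma)$ with amplitude
\begin{equation}\label{eq:amp}
\sqrt{\frac{\kappa}{2Bd(1+\eta^2d)}}\;\Big(1+\eta\beta\sigma\sum_ix_{j,b,i}(-1)^{i\cdot v}\Big).
\end{equation}
Probabilities are squared amplitudes, and a negative sign is absorbed into the garbage state. By Parseval's identity, each value of $b$ has total probability $\kappa/B=1/(2m)$. Expanding the square in \eqref{eq:amp} and keeping the terms that are odd in $\sigma$ gives
\begin{equation}\label{eq:bias}
\E\big[\sigma(-1)^{i\cdot v}\,\big|\,b\big]=2\eta'\beta x_{j,b,i},\qquad\text{where }\eta'=\frac{\eta}{1+\eta^2d}\geq\frac\eta2 .
\end{equation}
At time $2t+1$ the transitions are as follows.
\begin{itemize}
\item A code state $(y,z)$ exits with probability $1/(2m)$. It exits to $\win$ if $C_{j^*}(y)=z$, and to $\lose$ otherwise.
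\item A bin $(b,v,\sigma)$ exits if and only if $b=b^*$. It exits to $\win$ if $\sigma(-1)^{i^*\cdot v}=1$, and to $\lose$ otherwise.
\item A code state or bin that does not exit moves to a uniformly random probe.
\end{itemize}

\emph{A good policy reveals the answers.} From a probe, the probability of exiting within two steps is $(2-\kappa)/(2m)\leq1/m$, whatever the action. By \eqref{eq:bias}, the value of action $(j,\beta)$ is therefore a constant plus
\[
\frac R{2m}\Big(\eta'\beta x_{j,b^*,i^*}+(1-\kappa)\agr(j,j^*)\Big).
\]
The action $(j^*,x_{j^*,b^*,i^*})$ maximises both terms. By \eqref{eq:code}, every other action has loss at least $\frac R{2m}\min\{2\eta',3/8\}\geq\frac{R\eta}{2m}$.

Guess each answer to be the sign that the policy plays at the corresponding probe and time. From a uniformly random initial probe, each probe is occupied at time $2t$ with probability at least $(1-1/m)^{t}/G\geq1/(3G)$. If a fraction $\varphi$ of the $Gm$ guesses is wrong, then \eqref{eq:tele} shows that the average suboptimality over initial probes is at least $\varphi R\eta/6\geq10\varphi\eps$. Again $\varphi\leq1/10$ for an $\eps$-optimal policy.

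\emph{The oracle.} At odd times use any valid unitary. At even times, define the orthonormal vectors
\[
|\chi_{b,i}\rangle=\frac1{\sqrt{2d}}\sum_{v,\sigma}\sigma(-1)^{i\cdot v}|b,v,\sigma\rangle .
\]
The state to be prepared for a probe and action $(j,\beta)$ is
\[
\cos\phi\,|\psi_0\rangle+\sin\phi\,\frac{\beta}{\sqrt{Bd}}\sum_{b,i}x_{j,b,i}|\chi_{b,i}\rangle,
\qquad\sin\phi=\eta\sqrt{\frac{\kappa d}{1+\eta^2d}}\leq\eta\sqrt{\frac{Bd}{2m}} .
\]
Here $\phi\in[0,\pi/2]$, and the unit vector $\psi_0$ is independent of the cells and orthogonal to every $\chi_{b,i}$. Let $Y_0$ prepare $\psi_0$, and let $Z_{j,b,i}$ be the diagonal operator with eigenvalue $x_{j,b,i}$ on that cell. We take this block of the oracle to be $e^{\phi(F-F^\dagger)}Y_0$, where
\[
F=\frac\beta{\sqrt{Bd}}\sum_{b,i}|\chi_{b,i}\rangle\langle\psi_0|\otimes Z_{j,b,i}.
\]
For a sign cell, $N_c=(I-X_c)/2$ with $X_c$ the bit flip, so $[N_c,Z_c]=Z_cX_c$ is unitary. Orthonormality of the $\chi_{b,i}$ then gives $\|[N^{(h)},F]\|=1$. By Duhamel's formula,
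\[
\big\|[N^{(h)},e^{\phi(F-F^\dagger)}]\big\|\leq\phi\,\|[N^{(h)},F-F^\dagger]\|\leq2\phi\leq\pi\eta\sqrt{\frac{Bd}{2m}}=:\zeta .
\]
Lemma~\ref{lem:chase} yields
\[
T\geq\frac{Gm\cdot JBd}{250\,\zeta}=\Omega\bigg(\frac{H^{2.5}SA\sqrt{Bd}}{\eps}\bigg),
\]
and \eqref{eq:Bd} completes the proof.
\end{proof}

\section{Infinite-Horizon Discounted MDPs}\label{sec:disc}

Doriguello \cite{Dor26} also considers time-dependent MDPs with the objective $\E\sum_{t\geq0}\gamma^tr_t(s_t,a_t)$ and effective horizon $\Gamma=(1-\gamma)^{-1}$. Sweeps are defined as before.

\begin{corollary}
Consider time-dependent discounted MDPs with $\Gamma\geq2$ and $\eps\leq\Gamma$. The query upper bounds of Theorems~\ref{thm:few} and~\ref{thm:more} hold with $(H,\eps)$ replaced by $(\lceil\Gamma\ln(2\Gamma/\eps)\rceil,\eps/2)$. The lower bounds of Theorems~\ref{thm:many} and~\ref{thm:one} hold with $(H,\eps)$ replaced by $(\lfloor\Gamma\rfloor,3\eps)$. The same replacements apply to the hypotheses.
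\end{corollary}
\begin{proof}
For the upper bounds, solve the finite-horizon MDP with rewards $\gamma^hr_h$ and extend the policy arbitrarily. The discarded rewards sum to at most $\gamma^H\Gamma\leq\eps/2$.

For the lower bounds, take an MDP of horizon $H=\lfloor\Gamma\rfloor$. Use the rewards $\gamma^{H-1-h}r_h$ for $h<H$, and zero rewards and identity kernels afterwards. The discounted value of each policy is $\gamma^{H-1}V_0^\pi$, and $\gamma^{H-1}\geq1/e$. An $\eps$-optimal discounted policy is therefore $3\eps$-optimal for the original MDP. Queries at times $h\geq H$ can be simulated for free, and removing them adds no sweeps.
\end{proof}

\end{document}
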